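# The Sharp Price of Non-Convexity for the Admissibility of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an estimator can gain over least squares simultaneously at every value of a Gaussian mean in $\mathbb R^n$. For convex classes, Chatterjee (2014) proved that the gain is at most a universal constant. We determine the answer without convexity, when both estimators see the same data. Over closed connected classes, the largest possible gain is $\Theta(\sqrt{n/\log n})$. Up to an additive term $n^{-A}$, for any fixed $A$, the upper bound extends to every closed class and every nonnegative lower semicontinuous penalty. Its proof builds a prior by repeatedly refitting the estimator to data simulated from its own output. The matching lower bound comes from linear codes near capacity. As a consequence, $\sqrt{\log n/n}$ is the smallest order of minimax rate at which empirical risk minimization can be inconsistent at every target.

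## 1. Introduction

Let $\Theta\subseteq\mathbb R^n$ be a known closed set, and suppose that we observe $Y=\theta+Z$, where $\theta\in\Theta$ and $Z\sim N(0,I_n)$. This is regression at $n$ fixed design points, with $\Theta$ the set of value vectors of a hypothesis class. Empirical risk minimization (ERM) with penalty $f$ returns

$$
T(Y)\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\Big\{\tfrac12\|Y-\vartheta\|^2+f(\vartheta)\Big\}. \tag{1}
$$

When $f=0$, it is the *least squares estimator* (LSE).

The LSE can be far from minimax (Birgé and Massart, 1993), even on convex sets (Chatterjee, 2014, Proposition 1.5). Such examples show that it is poor at *some* targets. Chatterjee (2014, Theorem 1.4) proved that on a convex set it cannot be poor at *all* of them: no competitor lowers its risk everywhere by more than a universal factor. Chen, Guntuboyina and Zhang (2017) treated convex penalties. Kur, Putterman and Rakhlin (2023) gave a short fixed-point proof that also covers Lipschitz estimators on convex classes.

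These arguments use convexity of the class and stability of the estimator. Sparse models, low-rank models and neural networks are not convex, and their least squares maps can be discontinuous. For general sets, Zadik (2026) relates maximum likelihood and Bayes errors after integration over all noise levels. At a single noise level, Khribch and Chérief-Abdellatif (2026) show that the closely related optimal transport denoiser can lose an unbounded factor against the Bayes rule as the dimension varies. This work leaves the following question unanswered: *by what factor can least squares be beaten at every point of a non-convex class?*

We find this factor up to universal constants.

1. For every closed class and penalty, **ERM is Bayes up to a factor $O(\sqrt{n/\log n})$ for some prior**, apart from a polynomially small remainder (Theorem 3.4). For the LSE on a connected class, **the comparison with any competitor holds with no remainder** (Corollary 3.5). This covers the closure of every model that depends continuously on a parameter in a connected set.
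2. **The factor is attained**, both by a finite class and by a compact connected class (Theorem 3.8). For general penalties, the remainder cannot be dropped (Proposition 3.9).
3. We deduce the **exact order of the threshold for inconsistency of ERM at every target**, and a sharp risk bound for optimal transport denoising (Section 3.3).

## 2. Preliminaries

This section fixes notation and states the standard facts that we use. Throughout, $n\ge2$, logarithms are natural, and $c,C$ are positive universal constants.

### 2.1 Least Squares and Its Admissibility Factor

The set $\Theta$ is nonempty and closed, and $f:\Theta\to[0,\infty)$ is lower semicontinuous. The map $T$ is any Borel selection in (1), and $U(y)$ is the minimum value in (1). For every $\theta_0\in\Theta$,

$$
\tfrac12\|y-T(y)\|^2\le U(y)\le\tfrac12\|y-\theta_0\|^2+f(\theta_0). \tag{2}
$$

An estimator is a Borel map $\delta:\mathbb R^n\to\mathbb R^n$. Its risk is $R(\theta,\delta)=\mathbb E\|\delta(\theta+Z)-\theta\|^2$.

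**Definition 2.1 (Admissibility factor).** Let $\Lambda_n$ be the infimum of all $\Lambda$ with the following property. For every closed connected $\Theta\subseteq\mathbb R^n$, every LSE $T$ on $\Theta$ and every estimator $\delta$, some $\theta\in\Theta$ satisfies $R(\theta,T)\le\Lambda R(\theta,\delta)$.

Chatterjee's theorem says that this quantity is bounded if "connected" is replaced by "convex".

### 2.2 Priors and Their Information

All priors have finite second moment. For $\theta\sim\pi$ independent of $Z$, write

$$
R(\pi,T)=\int R(\theta,T)\,d\pi,\qquad
\mathrm{mmse}_t(\pi)=\mathbb E\big\|\theta-\mathbb E[\theta\mid\theta+\sqrt t Z]\big\|^2 .
$$

The Bayes risk $\mathrm{mmse}_t(\pi)$ is nondecreasing in $t$, concave in $\pi$, and at most $nt$. Let $I$ denote mutual information and $h$ differential entropy, and set

$$
\mathcal I(\pi)=I(\theta;\theta+Z)=h(\theta+Z)-h(Z),\qquad
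\mathcal F(\pi)=\mathbb E\,U(\theta+Z)-\mathcal I(\pi).
$$

Gaussians maximize entropy for a given second moment. Hence, for every fixed $\theta_0$,

$$
0\le\mathcal I(\pi)\le\tfrac n2\log\big(1+\mathbb E\|\theta-\theta_0\|^2/n\big). \tag{3}
$$

By (2) and (3), $\mathcal F(\pi)$ is finite.

### 2.3 Gaussian Inequalities

**Transport inequality** (Talagrand, 1996). For every law $\nu$ and every $a\in\mathbb R^n$,

$$
W_2^2\big(\nu,N(a,I)\big)\le2\,\mathrm{KL}\big(\nu\,\|\,N(a,I)\big). \tag{4}
$$

**Heat flow.** Let $X$ have finite second moment, and let $Z'$ be an independent standard Gaussian vector. For $t>1$, let $q_t$ be the density of $X_t=X+\sqrt{t-1}\,Z'$. Then

$$
\nabla\log q_t(X_t)=-\mathbb E[Z'\mid X_t]/\sqrt{t-1}. \tag{5}
$$

De Bruijn's identity (Stam, 1959) states that $\frac{d}{dt}h(X_t)=\frac12\mathbb E\|\nabla\log q_t(X_t)\|^2$. Expanding the relative entropy gives

$$
\frac d{dt}\mathrm{KL}\big(q_t\,\|\,N(a,tI)\big)
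=-\frac12\,\mathbb E\Big\|\nabla\log q_t(X_t)+\frac{X_t-a}{t}\Big\|^2. \tag{6}
$$

**Chi-square tail** (Laurent and Massart, 2000). For $x>0$,

$$
\mathbb P\big(\|Z\|^2>n+2\sqrt{nx}+2x\big)\le e^{-x}. \tag{7}
$$

## 3. The Admissibility Bound and Its Sharpness

We first prove the upper bound, then construct classes that attain it, and finally draw two consequences.

### 3.1 Iterated Refitting and Its Risk Analysis

Given a prior $\pi$ on $\Theta$, form the Markov chain

$$
\theta\sim\pi,\qquad Y=\theta+Z,\qquad \theta^+=T(Y),\qquad Y^+=\theta^++Z^+,\qquad \xi\sim\mathrm{Law}(\theta^+\mid Y^+). \tag{8}
$$

Here $Z^+$ is fresh Gaussian noise, and $\xi$ is drawn independently of the other variables given $Y^+$. Let $\pi^+$ be the law of $\theta^+$, which has finite second moment by (2). Then

$$
\xi\sim\pi^+,\qquad \mathbb E\|\xi-\theta^+\|^2=2\,\mathrm{mmse}_1(\pi^+).
$$

A prior generated by optimizing against Gaussian noise, and a second sample from its posterior, already appear in Chatterjee's proof. We track the two quantities

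$$
\kappa=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid\xi)\,\|\,N(\xi,I)\big),\qquad
G=\tfrac12\big(\mathbb E\|Y-\xi\|^2-n\big).
$$

The first measures how far $Y$ is from being a genuine observation of $\xi$. Our first lemma controls it by a Bayes risk, using only the optimality of $T$.

**Lemma 3.1.** *We have*

$$
\kappa\le G+\mathcal I(\pi^+)-\mathcal I(\pi), \tag{9}
$$

$$
\kappa\le4\,\mathrm{mmse}_1(\pi^+)+2\big(\mathcal F(\pi)-\mathcal F(\pi^+)\big). \tag{10}
$$

The second lemma turns a bound on $\kappa$ into a bound on the risk.

**Lemma 3.2.** *For $0<\varepsilon\le1$,*

$$
R(\pi,T)\le\frac{96\,\kappa}{\varepsilon}-12G+6\,\mathrm{mmse}_1(\pi^+)+9\,\mathrm{mmse}_{1+\varepsilon}(\pi).
$$

The third limits how abruptly a Bayes risk can grow with the noise. It is the source of the dimension factor.

**Lemma 3.3.** *For every prior $\pi$, every $0<\varepsilon\le1$ and every $x>0$,*

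$$
\mathrm{mmse}_{1+\varepsilon}(\pi)\le
\exp\!\Big(\frac{n\varepsilon^2}{4}+\varepsilon(\sqrt{nx}+x)\Big)\mathrm{mmse}_1(\pi)+12n\,e^{-x/2}.
$$

All three are proved in Appendix A. Together they give the upper bound.

**Theorem 3.4.** *For each $A\ge1$ there is a constant $C_A$ such that, for all $n,\Theta,f,T$ as in Section 2.1, some prior $\pi$ on $\Theta$ satisfies*

$$
R(\pi,T)\le C_A\sqrt{\frac n{\log n}}\;\mathrm{mmse}_1(\pi)+n^{-A}. \tag{11}
$$

*Consequently, for every estimator $\delta$ there is $\theta\in\Theta$ with*

$$
R(\theta,T)\le C_A\sqrt{\frac n{\log n}}\;R(\theta,\delta)+n^{-A}. \tag{12}
$$

*Sketch of Proof* (in full in Appendix B). Start from a point mass and iterate $\pi_{k+1}=\pi_k^+$. Lemmas 3.1 and 3.2 bound $R(\pi_k,T)$ by two Bayes risks plus the decrease of a Lyapunov functional. Over $N$ steps, this functional decreases by at most $O(\log N)$. Its contribution therefore vanishes for the averaged prior. Lemma 3.3, with $\varepsilon$ of order $\sqrt{\log n/n}$, then returns the comparison to the original noise level.

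On a connected class, the remainder can be absorbed.

**Corollary 3.5.** $\Lambda_n\le C\sqrt{n/\log n}$.

**Remarks.**

- The prior in (11) does not depend on the competitor.
- The class may be unbounded, and $T$ may be discontinuous with arbitrary tie-breaking.

### 3.2 A Class from Coding Theory and Its Risk Analysis

Let $\mathcal C$ be a subgroup of $\{\pm1\}^m$ under coordinatewise multiplication, and let $0<b\le1$. For $u\in\mathcal C$ and $\sigma\in\{\pm1\}^m$, define $\theta(u,\sigma)\in(\mathbb R^3)^m$ by

$$
\theta(u,\sigma)_j=
\begin{cases}(1,\ b\sigma_j,\ 0),&u_j=1,\\(-1,\ 0,\ b\sigma_j),&u_j=-1.\end{cases} \tag{13}
$$

Let $\Theta_0$ be the set of these points, and write the $j$th observed block as $(Y_j,Y_j',Y_j'')$. All points of $\Theta_0$ have the same norm, so the LSE maximizes the inner product with the data. After maximizing over $\sigma$, it selects the codeword that maximizes

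$$
\sum_{j=1}^m u_jS_j,\qquad S_j=Y_j+\tfrac b2\big(|Y_j'|-|Y_j''|\big). \tag{14}
$$

Under $\theta(u,\sigma)$, the variables $u_jS_j$ are independent copies of

$$
1+g+\tfrac b2W,\qquad W=|b+g'|-|g''|, \tag{15}
$$

where $g,g',g''$ are independent standard Gaussians. Fitting the signs $\sigma$ thus injects extra noise into the choice of codeword.

Let $J_b$ be the mutual information of the channel $u_j\mapsto S_j$ under a uniform input. In particular, $J_0$ belongs to the channel $u_j\mapsto Y_j$, and $0<J_0\le\frac12\log2$.

**Lemma 3.6.** *There are $c_0,b_0>0$ such that $J_b\le J_0-c_0b^2$ for all $0<b\le b_0$.*

We choose a code whose rate lies between $J_b$ and $J_0$. The next lemma uses random linear codes (Elias, 1955) and threshold decoding (Shannon, 1957). Its $\sqrt m$ scale is the familiar one from channel dispersion (Polyanskiy, Poor and Verdú, 2010).

**Lemma 3.7.** *For all large $m$, there is a subgroup $\mathcal C\subseteq\{\pm1\}^m$ such that:*

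1. $\log|\mathcal C|\ge mJ_0-5\sqrt{m\log m}$;
2. *distinct codewords differ in at least $m/20$ coordinates;*
3. *some decoder recovers each $u\in\mathcal C$ from $u+Z$ with error probability at most $4/m$.*

**Theorem 3.8.** *For all large $n$, there are a finite set $\Theta\subset[-1,1]^n$ and an estimator $\delta$ such that the LSE satisfies*

$$
\inf_{\theta\in\Theta}R(\theta,T)\ge cn,\qquad
\sup_{\theta\in\Theta}R(\theta,\delta)\le C\sqrt{n\log n}. \tag{16}
$$

*The same bounds hold for a compact path-connected subset of $\mathbb R^n$. Hence*

$$
\Lambda_n\asymp\sqrt{n/\log n}.
$$

*Sketch of Proof* (in full in Appendix C). Take $b^2$ of order $\sqrt{\log m/m}$. A competitor that ignores the signs decodes $u$ and pays only $mb^2+O(1)$. The LSE operates above the capacity $J_b$, so it often selects a distant codeword. Symmetry makes this happen at every target. To connect the class, we rotate it slowly along large loops that permute its points.

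For general penalties, the remainder in Theorem 3.4 is necessary, as Appendix D shows.

**Proposition 3.9.** *For all large $n$, there are a finite $\Theta\subset\mathbb R^n$, a penalty $f\ge0$ and an estimator $\delta$ with*

$$
R(\theta,T)\ge\frac{cn}{\log n}\,R(\theta,\delta)>0\qquad\text{for all }\theta\in\Theta .
$$

### 3.3 Consequences for Consistency and Transport Denoising

In regression, errors are normalized by the sample size. Let $r(\Theta)=n^{-1}\inf_\delta\sup_{\theta\in\Theta}R(\theta,\delta)$ be the minimax rate.

**Corollary 3.10.** *If closed classes $\Theta_n\subseteq\mathbb R^n$ satisfy $r(\Theta_n)=o(\sqrt{\log n/n})$, then $n^{-1}\inf_{\theta\in\Theta_n}R(\theta,T)\to0$. The conclusion fails if $o$ is replaced by $O$, even for finite, uniformly bounded classes.*

*Proof.* The first claim follows from (11) and $\mathrm{mmse}_1(\pi)\le n\,r(\Theta_n)$. The second is (16). ∎

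For a prior $\pi$, the *transport denoiser* $T_\pi$ is the quadratic optimal transport map from $\mathrm{Law}(\theta+Z)$ to $\pi$ (Brenier, 1991). We can now quantify the unbounded gap found by Khribch and Chérief-Abdellatif.

**Corollary 3.11.** *Every prior $\pi$ on $\mathbb R^n$ satisfies (11) with $T=T_\pi$. The order $\sqrt{n/\log n}$ is optimal.*

The proof is in Appendix E.

## 4. Conclusions

Without convexity, least squares can be improved at every target by a factor of order $\sqrt{n/\log n}$. No larger gain is possible on connected classes, or on arbitrary closed classes up to a polynomially small remainder.

Three questions are not settled here:

- whether the remainder can be removed for the unpenalized LSE on disconnected classes;
- the leading constant in $\Lambda_n$, and the exact constant for convex classes asked for by Chatterjee and by Chen et al.;
- what happens beyond Gaussian noise and fixed design.

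## References

- L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.
- X. Chen, A. Guntuboyina and Y. Zhang. A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. arXiv:1703.00542, 2017.
- P. Elias. Coding for noisy channels. *IRE Convention Record*, 1955.
- Khribch and Chérief-Abdellatif, 2026, Proposition 6, as reported in *Integrated minimum mean-square error and entropic optimal transport*, arXiv:2612.49174. See also arXiv:2612.31552.
- G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.
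- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
- Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2010.
- C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control* 1, 1957.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
- S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40, 1994.
- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

## Appendix A. Detailed Proofs of Lemmas 3.1–3.3

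**Proof of Lemma 3.1.** Data processing in (8) gives $I(Y;\xi)\le I(\theta^+;Y^+)=\mathcal I(\pi^+)<\infty$. Expanding the Gaussian density in the definition of $\kappa$,

$$
\kappa=I(Y;\xi)-h(Y)+\tfrac n2\log(2\pi)+\tfrac12\mathbb E\|Y-\xi\|^2
=I(Y;\xi)-\mathcal I(\pi)+G .
$$

This proves (9) and shows that $\kappa$ is finite.

Apply (4) conditionally on $\xi$. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). On an extension of the probability space, we thus obtain $\widetilde Y$ with

$$
\mathrm{Law}(\widetilde Y\mid\xi)=N(\xi,I),\qquad \mathbb E\|\widetilde Y-Y\|^2\le2\kappa .
$$

Since $\xi\sim\pi^+$, the vectors $\widetilde Y$ and $Y^+$ have the same law. The point $\theta^+$ is optimal in (1) for the data $Y$ and feasible for the data $\widetilde Y$. Therefore

$$
\mathbb EU(Y^+)-\mathbb EU(Y)\le
\tfrac12\mathbb E\|\widetilde Y-\theta^+\|^2-\tfrac12\mathbb E\|Y-\theta^+\|^2 . \tag{17}
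$$

Add the identity $G=\frac12\mathbb E\|Y-\xi\|^2-\frac12\mathbb E\|\widetilde Y-\xi\|^2$. The squared norms cancel, leaving

$$
\begin{aligned}
G+\mathbb EU(Y^+)-\mathbb EU(Y)
&\le\mathbb E\langle\widetilde Y-Y,\ \xi-\theta^+\rangle\\
&\le2\sqrt{\kappa\,\mathrm{mmse}_1(\pi^+)}
\le\frac\kappa2+2\,\mathrm{mmse}_1(\pi^+).
\end{aligned}
$$

By (9), the left side is at least $\kappa+\mathcal F(\pi^+)-\mathcal F(\pi)$. Rearranging gives (10). ∎

**Proof of Lemma 3.2.** Let $Z'$ be a standard Gaussian vector independent of the variables in (8), and put $Y_t=Y+\sqrt{t-1}\,Z'$. Let $q_t(\cdot\mid\xi)$ be its conditional density, and set

$$
s_t=\nabla\log q_t(Y_t\mid\xi)+\frac{Y_t-\xi}{t}.
$$

By data processing, $\mathbb E\,\mathrm{KL}\big(q_t(\cdot\mid\xi)\,\|\,N(\xi,tI)\big)\le\kappa$ for all $t>1$. Integrating (6) conditionally on $\xi$ therefore gives $\int_1^{1+\varepsilon}\mathbb E\|s_t\|^2dt\le2\kappa$. Fix $t\in(1,1+\varepsilon]$ such that

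$$
\mathbb E\|s_t\|^2\le2\kappa/\varepsilon . \tag{18}
$$

Put $M=\mathbb E[\theta\mid Y_t]$, $\mu=\mathrm{mmse}_t(\pi)$ and $v=M-\xi$. The vector $Y_t-\theta$ has law $N(0,tI)$ and is independent of $\theta$. The vector $M-\theta$ is orthogonal to all square-integrable functions of $Y_t$. Hence

$$
\mathbb E\|Y_t-M\|^2=nt-\mu,\qquad
\mathbb E\langle Y_t-\theta,M\rangle=\mathbb E\langle Y_t-\theta,M-\theta\rangle=\mu .
$$

We compute $\mathbb E\langle s_t,v\rangle$ in two parts.

First, $v$ is a function of $(Y_t,\xi)$, the noise $Z'$ is independent of $\xi$, and $\mathbb E[Z'\mid\theta,Y_t]=\sqrt{t-1}\,(Y_t-\theta)/t$. By (5),

$$
\mathbb E\langle\nabla\log q_t(Y_t\mid\xi),v\rangle
=-\frac{\mathbb E\langle Z',M\rangle}{\sqrt{t-1}}=-\frac\mu t .
$$

Second, $\mathbb E\|Y_t-\xi\|^2=nt+2G$, so polarization gives

$$
\mathbb E\langle Y_t-\xi,v\rangle
=\tfrac12\mathbb E\big[\|Y_t-\xi\|^2+\|v\|^2-\|Y_t-M\|^2\big]
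=G+\tfrac12\mathbb E\|v\|^2+\tfrac\mu2 .
$$

Combining the two parts,

$$
G+\tfrac12\mathbb E\|v\|^2-\tfrac\mu2
=t\,\mathbb E\langle s_t,v\rangle
\le t^2\,\mathbb E\|s_t\|^2+\tfrac14\mathbb E\|v\|^2 .
$$

With (18) and $t\le2$, this yields $\mathbb E\|v\|^2\le32\kappa/\varepsilon+2\mu-4G$.

Finally, $\theta^+-\theta=(\theta^+-\xi)-v+(M-\theta)$. Thus

$$
R(\pi,T)\le3\big(2\,\mathrm{mmse}_1(\pi^+)+\mathbb E\|v\|^2+\mu\big),
$$

and the claim follows from $\mu\le\mathrm{mmse}_{1+\varepsilon}(\pi)$. ∎

**Proof of Lemma 3.3.** Put $t=1+\varepsilon$ and $\rho^2=t(n+2\sqrt{nx}+2x)$. Let $M_1(y)$ be the posterior mean for unit noise. Given $y=\theta+\zeta$ with $\zeta\sim N(0,tI)$, estimate $\theta$ by projecting $M_1(y)$ onto the closed ball of radius $\rho$ about $y$.

If $\|\zeta\|\le\rho$, the ball contains $\theta$, so the projection does not increase the error. On this event, the ratio of the $N(0,tI)$ density to the $N(0,I)$ density is

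$$
t^{-n/2}\exp\!\Big(\frac{\varepsilon\|\zeta\|^2}{2t}\Big)
\le\exp\!\Big(\frac n2(\varepsilon-\log t)+\varepsilon(\sqrt{nx}+x)\Big).
$$

Since $\varepsilon-\log t\le\varepsilon^2/2$, the event contributes at most the first term of the claimed bound.

If $\|\zeta\|>\rho$, the error is at most $2\|\zeta\|$. By Cauchy–Schwarz and (7), this event contributes at most

$$
4\big(\mathbb E\|\zeta\|^4\big)^{1/2}e^{-x/2}\le4t(n+1)e^{-x/2}\le12n\,e^{-x/2}.\qquad∎
$$

## Appendix B. Detailed Proofs of Theorem 3.4 and Corollary 3.5

**Proof of Theorem 3.4.** Set

$$
B=2A+18,\qquad \varepsilon=\frac1{8B}\sqrt{\frac{\log n}{n}},\qquad
\mathcal V(\pi)=\frac{192}{\varepsilon}\mathcal F(\pi)-12\,\mathcal I(\pi).
$$

Since $\kappa\ge0$, inequality (9) gives $-G\le\mathcal I(\pi^+)-\mathcal I(\pi)$. Inserting this and (10) into Lemma 3.2, we obtain

$$
R(\pi,T)\le\frac{390}{\varepsilon}\mathrm{mmse}_1(\pi^+)+9\,\mathrm{mmse}_{1+\varepsilon}(\pi)+\mathcal V(\pi)-\mathcal V(\pi^+). \tag{19}
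$$

*Telescoping.* Fix $\theta_0\in\Theta$. With independent noises $Z_k$, let $Y_k=\theta_k+Z_k$ and $\theta_{k+1}=T(Y_k)$, and let $\pi_k$ be the law of $\theta_k$. Optimality gives

$$
\|Y_k-\theta_{k+1}\|^2+2f(\theta_{k+1})\le\|Z_k\|^2+2f(\theta_k).
$$

Sum over $k<N$, using $f\ge0$ and $\|\theta_{k+1}-\theta_k\|^2\le2\|Y_k-\theta_{k+1}\|^2+2\|Z_k\|^2$. This gives

$$
\mathbb E\|\theta_N-\theta_0\|^2\le N\sum_{k<N}\mathbb E\|\theta_{k+1}-\theta_k\|^2\le4N\big(Nn+f(\theta_0)\big).
$$

By (3), $\mathcal I(\pi_N)=O(\log N)$ as $N\to\infty$ with all else fixed. Since $U\ge0$, we have $\mathcal V(\pi_N)\ge-(204/\varepsilon)\mathcal I(\pi_N)$.

Let $\bar\pi=N^{-1}\sum_{k<N}\pi_k$. Average (19) over $k<N$, using $\mathrm{mmse}_1(\pi_N)\le n$ and concavity of the Bayes risk. For sufficiently large $N$,

$$
R(\bar\pi,T)\le\frac{390}{\varepsilon}\mathrm{mmse}_1(\bar\pi)+9\,\mathrm{mmse}_{1+\varepsilon}(\bar\pi)+\tfrac12n^{-A}. \tag{20}
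$$

*Returning to unit noise.* Apply Lemma 3.3 with $x=B\log n$. Its exponent is at most

$$
\Big(\frac1{256B^2}+\frac1{8\sqrt B}+\frac18\Big)\log n\le\frac14\log n .
$$

Therefore

$$
9\,\mathrm{mmse}_{1+\varepsilon}(\bar\pi)\le9n^{1/4}\,\mathrm{mmse}_1(\bar\pi)+108\,n^{-A-8}.
$$

For $n\ge2$, we have $n^{1/4}\le\sqrt{n/\log n}$ and $108\,n^{-8}\le\frac12$. So (11) holds with $C_A=3120B+9$.

If (12) failed at every $\theta$, integration against $\bar\pi$ would contradict (11), because $\int R(\theta,\delta)\,d\bar\pi\ge\mathrm{mmse}_1(\bar\pi)$. ∎

**Proof of Corollary 3.5.** Let $D$ be the diameter of $\Theta$, and let $\Phi$ be the standard normal distribution function.

Suppose that $D>2$. By connectedness, every $\theta\in\Theta$ has a point $\theta+e\in\Theta$ with $\|e\|=1$. Put $\Delta=T(\theta+Z)-\theta$. Comparing the LSE with both $\theta$ and $\theta+e$ gives

$$
\langle Z,\Delta\rangle-\tfrac12\|\Delta\|^2\ge\big(\langle Z,e\rangle-\tfrac12\big)_+ .
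$$

The right side has expectation greater than $0.19$. Cauchy–Schwarz then gives $R(\theta,T)\ge1/(30n)$ for every $\theta$. With $A=7$, the remainder in (12) is at most $\frac12R(\theta,T)$ and can be moved to the left.

Suppose that $D\le2$. Then $R(\theta,T)\le D^2$ everywhere. Choose $\theta,\theta'\in\Theta$ at distance $D$, with observation densities $p,p'$. For every $\delta$,

$$
R(\theta,\delta)+R(\theta',\delta)\ge\frac{D^2}{2}\int\min(p,p')=D^2\Phi(-D/2)\ge\frac{2D^2}{13}.
$$

So the factor $13$ works at one of the two points. ∎

## Appendix C. Detailed Proof of Theorem 3.8

**Proof of Lemma 3.6.** The function $b\mapsto\mathbb E|b+g|$ is smooth and even, so $\mathbb EW=O(b^2)$. Both $\mathbb EW^2$ and $\operatorname{Var}W$ equal $\nu+O(b)$, where $\nu=2\operatorname{Var}|g|>0$. With $S$ the channel output under a uniform input,

$$
J_b=h(S)-h\big(g+\tfrac b2W\big).
$$

Let $q$ be the output density at $b=0$, and let $\ell=-\log q$. Up to a constant, $\ell(s)=s^2/2-\log\cosh s$. Thus $\ell$ is even, $\ell''=\tanh^2$, and $\ell'''$ is bounded. Nonnegativity of relative entropy and Taylor's formula give

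$$
h(S)\le\mathbb E\,\ell\big(1+g+\tfrac b2W\big)
=h(q)+\frac{\nu b^2}{8}\,\mathbb E\tanh^2(1+g)+O(b^3).
$$

Next put $W_0=W-\mathbb EW$, and let $P$ be the law of $g+\frac b2W_0$. Then

$$
h\big(g+\tfrac b2W\big)=h(g)+\frac{b^2}{8}\operatorname{Var}W-\mathrm{KL}\big(P\,\|\,N(0,1)\big).
$$

Since $W_0$ is a centered $\sqrt2$-Lipschitz function of $(g',g'')$, we have $\mathbb Ee^{aW_0}\le e^{a^2}$ for all real $a$. Let $W_0'$ be an independent copy, and put $\lambda=b^2/4$. Bounding relative entropy by the chi-square divergence,

$$
\mathrm{KL}\big(P\,\|\,N(0,1)\big)\le\mathbb Ee^{\lambda W_0W_0'}-1
\le\mathbb Ee^{\lambda^2W_0^2}-1\le(1-4\lambda^2)^{-1/2}-1=O(b^4).
$$

Altogether,

$$
J_b\le J_0-\frac{\nu b^2}{8}\,\mathbb E\operatorname{sech}^2(1+g)+O(b^3).\qquad∎
$$

**Proof of Lemma 3.7.** Set

$$
k=\Big\lfloor\frac{mJ_0-4\sqrt{m\log m}}{\log2}\Big\rfloor,\qquad \tau=mJ_0-3\sqrt{m\log m}.
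$$

Let $H$ be a uniform $m\times k$ binary matrix, and put $u(a)=(-1)^{Ha}$ for $a\in\mathbb F_2^k$. For $a\ne0$, the word $u(a)$ is uniform on $\{\pm1\}^m$. Define

$$
\iota(u,y)=\sum_{j=1}^m\log\frac{2}{1+e^{-2u_jy_j}} .
$$

Let $Y=\mathbf 1+Z$ be independent of $H$. Let $p(H)$ be the conditional probability that $\iota(\mathbf 1,Y)\le\tau$, or that $\iota(u(a),Y)>\tau$ for some $a\ne0$.

The variable $\iota(\mathbf 1,Y)$ has mean $mJ_0$ and is $2\sqrt m$-Lipschitz in $Z$. By Gaussian concentration, the first event has probability at most $m^{-9/8}$. For each $y$, the average of $e^{\iota(u,y)}$ over uniform $u$ equals one. By Markov's inequality and a union bound, the second event has probability at most $2^ke^{-\tau}\le1/m$. Hence $\mathbb Ep(H)\le2/m$, and $p(H)\le4/m$ with probability at least $\frac12$.

By Hoeffding's inequality, the probability that some $Ha$ with $a\ne0$ has weight below $m/20$ is at most $2^{m/2}e^{-0.405m}$, which tends to zero. For large $m$, we may therefore fix $H$ with $p(H)\le4/m$ and no such word. The image $\mathcal C$ of $a\mapsto u(a)$ has $2^k$ elements and satisfies properties 1 and 2.

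Decode to the unique codeword with $\iota(u,Y)>\tau$ if there is one, and to $\mathbf 1$ otherwise. Multiplication by a codeword preserves both $\mathcal C$ and the noise law. The error probability is thus at most $p(H)$ for every codeword. ∎

**Proof of Theorem 3.8.** Let $m=\lfloor n/3\rfloor-1$, take $\mathcal C$ from Lemma 3.7, and set

$$
b^2=\frac6{c_0}\sqrt{\frac{\log m}{m}}.
$$

For large $m$, we have $b\le\min(b_0,1)$. Let $\Theta_0$ be as in (13).

*The competitor.* Decode $\hat u$ from $(Y_j)_{j\le m}$, and let $\delta_0$ output the blocks $(\hat u_j,0,0)$. At every point of $\Theta_0$,

$$
R(\theta,\delta_0)\le4m\cdot\frac4m+mb^2=O(\sqrt{m\log m}). \tag{21}
$$

*The LSE.* Ties have probability zero. By (14), (15) and the group property, the probability $p_*$ that the LSE selects the true codeword is the same at all points of $\Theta_0$. We may thus compute it with $u$ uniform on $\mathcal C$. We use the converse argument of Verdú and Han (1994).

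Let $w$ be the density of the variable (15). It is everywhere positive. Put $\bar w(s)=\frac12(w(s)+w(-s))$ and

$$
X_j=\log\frac{w(u_jS_j)}{\bar w(S_j)} .
$$

The $X_j$ are i.i.d. with mean $J_b$. They satisfy $X_j\le\log2$ and $\mathbb Ee^{-X_j}=1$. Hence $\mathbb P(X_j\le-a)\le e^{-a}$ for $a>0$, and $\mathbb EX_j^2\le3$.

Let $D_u$ be the disjoint decision regions of (14). The probability of decoding correctly while $\sum_jX_j<\log(|\mathcal C|/8)$ is at most

$$
\frac1{|\mathcal C|}\sum_{u\in\mathcal C}\int_{D_u}\frac{|\mathcal C|}{8}\prod_j\bar w(s_j)\,ds\le\frac18 .
$$

Lemmas 3.6 and 3.7 give $\log|\mathcal C|-mJ_b\ge\sqrt{m\log m}$. By Chebyshev's inequality, for large $m$,

$$
p_*\le\frac18+\frac{3m}{(\sqrt{m\log m}-\log8)^2}\le\frac12 .
$$

Property 2 of the code now shows that

$$
\mathbb P\big(\|T(\theta+Z)-\theta\|^2\ge m/5\big)\ge\tfrac12\qquad\text{for all }\theta\in\Theta_0 . \tag{22}
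$$

Padding with zero coordinates proves (16) for a finite class.

*A connected class.* The set $\Theta_0$ is preserved by two kinds of orthogonal maps:

- the map $(y,y',y'')\mapsto(y,-y',-y'')$ on any one block;
- for $u\in\mathcal C$, the map $(y,y',y'')\mapsto(-y,y'',y')$ on all blocks with $u_j=-1$.

These maps generate a group that acts transitively on $\Theta_0$. Embed $\Theta_0$ in $\mathbb R^d$, where $d=n-2\ge3m+1$. Reflecting a spare coordinate when necessary, we may take each symmetry in $SO(d)$.

List the points of $\Theta_0$ as $\vartheta_1,\dots,\vartheta_K$. For each $i$, choose a continuous path $Q_i:[0,1]\to SO(d)$ from the identity to a symmetry that sends $\vartheta_1$ to $\vartheta_i$. Let $\beta_i:[0,1]\to\mathbb R^2$ traverse a circle once, starting and ending at the origin. Choose the circles to meet only at the origin, and let $\Gamma$ be their union.

For $z=\beta_i(s)$, put $F_z=Q_i(s)\Theta_0$. This is well defined at the origin. The map $z\mapsto F_z$ is uniformly continuous in Hausdorff distance, with a modulus $\omega$. For $L>0$, define

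$$
\Theta^L=\{(\vartheta,Lz):z\in\Gamma,\ \vartheta\in F_z\}\subset\mathbb R^n .
$$

This set is a finite union of continuous paths, so it is compact. Every point is joined to the fiber over the origin, and the $i$th loop joins $(\vartheta_1,0)$ to $(\vartheta_i,0)$. Hence $\Theta^L$ is path-connected.

We now fix $n$ and let $L\to\infty$. Write the target as $(\vartheta,Lz)$ and the noise as $Z=(Z_1,Z_2)$.

Let $(\hat\vartheta,L\hat z)$ be the LSE on $\Theta^L$. Its error is at most $2\|Z\|$, so $F_{\hat z}$ is within $\eta=\omega(2\|Z\|/L)$ of $F_z$. Also, $\hat\vartheta$ is a nearest point of $F_{\hat z}$ to $y=\vartheta+Z_1$. Hence some $\vartheta'\in F_z$ satisfies

$$
\|\vartheta'-\hat\vartheta\|\le\eta,\qquad \|y-\vartheta'\|\le\operatorname{dist}(y,F_z)+2\eta .
$$

The gap between the two smallest distances from $y$ to points of $F_z$ is almost surely positive. By rotation invariance and transitivity, its law depends on neither the target nor $L$. So with probability tending to one, uniformly over targets, $\eta\le1$ and $\vartheta'$ is the nearest point of $F_z$. By (22), for large $m$ and $L$, the risk of the LSE is at least

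$$
\tfrac13\big(\sqrt{m/5}-1\big)^2\ge m/20\qquad\text{throughout }\Theta^L.
$$

For the competitor, let $L\check z$ be a nearest point of $L\Gamma$ to $Lz+Z_2$. Its error is at most $2\|Z_2\|$, so its risk is at most $8$. Choose $\check z$, and a rotation $Q$ with $F_{\check z}=Q\Theta_0$, measurably. Output $\big(Q\delta_0(Q^{-1}y),\,L\check z\big)$.

Given $Z_2$, the vector $Q^{-1}y$ is Gaussian with identity covariance. Its mean lies on the sphere containing $\Theta_0$, within $\omega(2\|Z_2\|/L)$ of $\Theta_0$. Since $\delta_0$ is bounded, its risk is bounded and uniformly continuous on that sphere. By (21), the total risk is at most $24+mb^2+o(1)$, uniformly over targets.

This proves (16) for $\Theta^L$ with $L$ large. Together with Corollary 3.5, and the trivial bound $\Lambda_n\ge1$ for small $n$, it gives $\Lambda_n\asymp\sqrt{n/\log n}$. ∎

## Appendix D. Detailed Proof of Proposition 3.9

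Let $m=n-1$ and $a_b=\mathbb E|b+g|$, so that $b\le a_b\le a_0+b^2$. The Cramér rate function of $|g|$ at $a_0+\alpha$ is $\alpha^2/(2\operatorname{Var}|g|)+O(\alpha^3)$, and $\operatorname{Var}|g|>\frac14$. By Cramér's theorem, we may fix $b\in(0,\frac1{32}]$ such that, for large $m$,

$$
\mathbb P\Big(\sum_{j=1}^m|Z_j|\ge m(a_0+b/4)\Big)\ge e^{-b^2m/8}. \tag{23}
$$

Put $s=\sqrt{2\log m}$ and $\rho=b^2m/(32s)$, and let

$$
\Theta=\{0\}\cup\big(\{\rho\}\times\{\pm b\}^m\big).
$$

Set $f(0)=0$, and set $f=\rho^2/2+bma_b-b^2m/2\ge0$ elsewhere. Write the data as $(Y_0,\dots,Y_m)$. Up to null events, $T$ is nonzero exactly when

$$
\rho Y_0+b\sum_{j=1}^m|Y_j|>\rho^2+bma_b . \tag{24}
$$

Let $\delta$ output $(\rho,0,\dots,0)$ if $Y_0>\rho-s$, and $0$ otherwise.

*At a nonzero target.* The difference of the two sides of (24) is $\rho Z_0$ plus a centered term of variance at most $m$. Since $\rho/\sqrt m\to\infty$, we have $T=0$ with probability tending to $\frac12$. Thus $R(\theta,T)\ge\rho^2/4$, whereas $R(\theta,\delta)\le b^2m+\rho^2/m\le2m$. The ratio is at least $cm/\log m$.

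*At the origin.* Put $\gamma=b^2/4-b^3\ge7b^2/32$. Inequality (24) holds if the event in (23) occurs and $Y_0>\rho-\gamma m/\rho$. The latter event has probability $\exp(-\rho^2/2+\gamma m-O(\log m))$. By independence, for large $m$,

$$
R(0,T)\ge\rho^2e^{-\rho^2/2+b^2m/16}.
$$

On the other hand,

$$
R(0,\delta)\le\rho^2e^{-(\rho-s)^2/2}\le\rho^2e^{-\rho^2/2+b^2m/32}.
$$

Here the ratio is exponential in $m$. ∎

## Appendix E. Detailed Proof of Corollary 3.11

Use $T=T_\pi$ in (8), so that $\pi^+=\pi$. The form (1) of the estimator entered Lemmas 3.1 and 3.2 only through (17). Now $(\widetilde Y,\theta^+)$ has the same marginals as the optimal coupling $(Y,\theta^+)$, so the right side of (17) is nonnegative.

The proof of Lemma 3.1 then gives $0\le\kappa\le G$ and $\kappa\le4\,\mathrm{mmse}_1(\pi)$. Lemma 3.2 yields (20) with $\bar\pi=\pi$, and the last step in the proof of Theorem 3.4 gives (11).

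For sharpness, let $\pi$ be uniform on the finite class of Theorem 3.8. By its transitive symmetry, the LSE pushes $\mathrm{Law}(Y)$ forward to $\pi$. The LSE also minimizes the transport cost pointwise, so it equals $T_\pi$ almost everywhere. By (16), $R(\pi,T_\pi)\ge cn$, while $\mathrm{mmse}_1(\pi)\le C\sqrt{n\log n}$. ∎
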